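# Exponential Zigzagging of a Gradient Projection Algorithm under Perturbation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper shows that perturbing the data does not cure the zigzagging of Rosen's gradient projection method. We treat the form of the method with a constant release threshold $\Gamma>0$. The constraint with the most negative multiplier is released whenever the length of the projected gradient is at most $\Gamma$ times the absolute value of that multiplier.

For every such $\Gamma$ and every large $d$ we construct a linear program in $\mathbb R^d$, with fewer than $3d$ constraints, and an interior starting point. From this point the method spends $2^{\lfloor (d-1)/16\rfloor}$ iterations closing at most one percent of the optimality gap. For fixed $\Gamma$, the same happens after *every* perturbation of size $d^{-O(1)}$ of the normals, the right-hand sides, the starting point and the gradient of the objective. In particular the smoothed complexity of the method is exponential.

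In Rosen's method [10] the iterates can alternate among several faces of the constraint set while taking very short steps. Wolfe [13] showed that procedures of this kind can even converge to a nonoptimal point. Polak [9] prevents this by treating nearly active constraints as active, and Sreedharan [12] carried that device over to a class of nondifferentiable objectives. Later Du and Zhang [4] proved that Rosen's method with a positive threshold is globally convergent without it. One may therefore ask whether the device is needed at all, except on finely tuned examples. We show that it makes the difference between polynomially and exponentially many iterations on a whole ball of problems of inverse polynomial radius.

Exponential examples for linear programming go back to Klee and Minty [7]. Morin, Prabhu and Zhang [8] gave one for steepest feasible descent. Spielman and Teng [11] observed that the classical examples for the simplex method survive exponentially small perturbations. They also proved that a shadow vertex simplex method needs an expected number of steps polynomial in the size of the problem and in $1/\sigma$, when Gaussian noise of standard deviation $\sigma$ is added to all constraint data. The published lower bounds known to us in this model, due to Huiberts, Lee and Zhang [6] and to Bach and Huiberts [2], are polynomial in $1/\sigma$. Superpolynomial bounds are known for perturbations that preserve the pattern of zeros; see Bach, Black, Huiberts and Kafer [1] and, for policy iteration, Christ and Yannakakis [3]. Our perturbations are dense, and they may be chosen by an adversary.

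The doubling recursion that we use is the idea of Klee and Minty; see also Goldfarb and Sit [5]. It requires slacks on exponentially many scales. At a vertex the slacks are determined by the data, so noise destroys the small ones. Away from the vertices, however, the slacks depend on the path. A constraint that becomes active has slack exactly zero, whatever errors came before. After its release, its slack is proportional to the time elapsed. We use this to make the algorithm erase and rebuild all its small slacks before each recursive call. The small scales are thus produced by the iteration and do not appear in the data.

Our theorem does not cover $\Gamma=0$. Nor does it cover rules that first rescale the multipliers by quantities depending on the active normals, as is done in [10].

## 2. Problem

The Euclidean inner product is denoted by juxtaposition and the length by $|\cdot|$. Given a polytope
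$$X=\{x\in\mathbb R^d\mid a_ix\le b_i,\ i=1,\dots,n\},$$
a function $f$ of class $C^1$ near $X$, and a starting point $x_0\in X$, we consider
$$\text{(P)}\qquad \text{minimize } f(x)\ \text{ subject to }\ x\in X .$$
The optimal value is denoted by $f^*$.

Let $\bar a_i,\bar b_i,c,\bar x_0$ be the data of a problem with linear objective $cx$. We call (P) a *$\delta$-perturbation* of it if
$$|a_i-\bar a_i|\le\delta,\quad |b_i-\bar b_i|\le\delta,\quad |x_0-\bar x_0|\le\delta,\quad |\nabla f(x)-c|\le\delta\ \ (x\in X).$$
The function $f$ need not be linear or convex.

## 3. Notation

Let $I(x)=\{i\mid a_ix=b_i\}$. Suppose that the vectors $a_i$, $i\in I$, are linearly independent. We write $P_I$ for the orthogonal projection onto their orthogonal complement. The *multipliers* $\lambda_i$ of a vector $g$ are defined by
$$g+\sum_{i\in I}\lambda_ia_i=P_Ig. \tag{3.1}$$

Throughout, $\Gamma\in(0,\infty]$ and
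$$\gamma=\min(1,\Gamma),\qquad k=\lfloor (d-1)/16\rfloor,\qquad M=k^4,\qquad \theta=\gamma M^{-10}.$$
We assume that $d$ exceeds a suitable absolute constant. The constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $k\to\infty$. We write $a\approx b$ if $|a/b-1|\le k^{-2}$. A statement in square brackets stands for 1 if it is true and for 0 otherwise.

## 4. Algorithm

The following is the gradient projection method with threshold $\Gamma$.

*Step 0.* Start with $x_0\in X$ and $\nu=0$.

*Step 1.* Put $I=I(x_\nu)$, $g=\nabla f(x_\nu)$ and $p=-P_Ig$, and compute the multipliers (3.1). If $p=0$ and no multiplier is negative, STOP.

*Step 2.* If some multiplier is negative, let $\lambda_q$ be the smallest. If moreover $|p|\le\Gamma|\lambda_q|$, *release* $q$; that is, replace $I$ by $I\setminus\{q\}$ and recompute $p=-P_Ig$.

*Step 3.* Let $x_{\nu+1}$ minimize $f$ on $X\cap\{x_\nu+\tau p\mid \tau\ge0\}$.

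*Step 4.* Increase $\nu$ by 1 and GO TO Step 1.

For $\Gamma=\infty$ a constraint is released whenever a multiplier is negative.

## 5. Construction of the Problem

**5.1. Cells and forms.** There are two *cells* $(0,1),(0,2)$ of *level* 0, and four cells $(j,1),\dots,(j,4)$ of level $j$ for each $j=1,\dots,k$. Put
$$\kappa_{(j,l)}=1+\frac{4j-l}{4k}\quad(j\ge1),\qquad \kappa_{(0,l)}=1 .$$
For cells of positive level these numbers lie in $[1,2)$ and differ by at least $1/(4k)$. They increase with the level, and within a level they decrease with $l$.

To each cell $i$ we attach linear *forms* $u_i$ and $t_i$ on $\mathbb R^d$. Each cell of positive level other than $(1,1)$ also has a form $y_i$, and each cell of level at least 2 has a form $z_i$. The level of a form is that of its cell. Let $Q$ be the set of all the forms $t_i,y_i,z_i$.

The coordinates of $\mathbb R^d$ are $h$, $w$, the $4k+2$ forms $u_i$ themselves, and $12k-3$ coordinates $\xi_q$, $q\in Q$. This accounts for $16k+1$ coordinates. Any remaining ones occur only in the bounds imposed in 5.2.

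For $j\ge0$ define functions $A_j,B_j$ on $Q$. They vanish on forms of level at most $j$, and otherwise they are given by the following table.

| form $q$ | level of $q$ | $A_j(q)$ | $B_j(q)$ |
|---|---|---|---|
| $t_i$ | $j+1$ | $-\kappa_i/M$ | $M^{-2}$ |
| $t_i$ | $>j+1$ | $-\kappa_i/M$ | $0$ |
| $y_i$ | $>j$ | $M^{-2}$ | $-\kappa_i/M$ |
| $z_i$ | $j+1$ | $-\kappa_i/M$ | $0$ |
| $z_i$ | $>j+1$ | $-\kappa_i/M$ | $M^{-7}$ |

For $j\ge1$ put $\alpha_{(j,1)}=\alpha_{(j,3)}=A_j$ and $\alpha_{(j,2)}=\alpha_{(j,4)}=B_j$. Put $\alpha_{(0,1)}=A_0-B_0$ and $\alpha_{(0,2)}=B_0$. With $m$ running over all cells, define
$$t_i=\xi_{t_i}-M^3u_i+\sum_m\alpha_m(t_i)u_m,\qquad q=\xi_q+\sum_m\alpha_m(q)u_m\quad(q=y_i,z_i), \tag{5.1.1}$$
$$\varphi=w+\sum_iu_i-M^{-3}\sum_i\xi_{t_i}. \tag{5.1.2}$$
Note that $\alpha_m(q)=O(1/M)$, and that $\alpha_m(q)=0$ unless the level of $q$ exceeds that of $m$.

**5.2. The data.** In essence we maximize $\varphi$ while keeping all forms nonnegative. The coordinate $h$ serves to give the multipliers the weights
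$$\omega_{u_i}=\kappa_i,\qquad \omega_{t_i}=4M^3,\qquad \omega_{y_i}=M^3,\qquad \omega_{z_i}=kM^7 .$$
Let $e=\nabla h$. The *main constraints* are indexed by 0 and by the forms $q$. They have right-hand sides zero and normals
$$\bar a_0=-e,\qquad \bar a_q=-\frac{\gamma}{M\omega_q}\nabla q-\beta_qe, \tag{5.2.1}$$
where $\beta_q>0$ is chosen so that $|\bar a_q|=1$. We add $2d$ *bounds*, which confine each coordinate to $[-1,1]$. The cost vector is
$$c=c_0e-\theta\nabla\varphi,\qquad c_0>0,\quad |c|=1 .$$

The starting point $\bar x_0$ is determined by $h=\gamma M^{-40}$, $w=0$ and
$$u_i=M^{-10},\quad y_i=z_i=M^{-7},\quad t_{(0,1)}=M^{-2},\quad t_{(0,2)}=2M^{-2},\quad t_i=M^{-15}\ \text{otherwise}. \tag{5.2.2}$$
Its unused coordinates are zero. All its coordinates are $O(M^{-2})$.

## 6. Zigzagging of the Algorithm

The proof proceeds through a sequence of lemmas. The first four compute directions and multipliers, and the next three follow the iterates.

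Let $W$ be any set of forms, and let $v$ be the projection of $\nabla\varphi$ onto the subspace on which the forms in $W$ vanish. The forms are linearly independent, so we may define numbers $F_q$ by
$$\nabla\varphi=v+\sum_{q\in W}F_q\nabla q,\qquad F_q=q(v)\quad(q\notin W).$$
Thus $F_q$ is a rate of change when $q\notin W$, and it will give the multiplier when $q\in W$. Put
$$v_i=u_i(v),\qquad E_q=\sum_m\alpha_m(q)v_m\quad(q\in Q).$$
Since $w$ occurs in no form,
$$1\le|v|\le|\nabla\varphi|=O(\sqrt k). \tag{6.0.1}$$

A cell $i$ is called

- *running* if $u_i\notin W$ and $t_i\notin W$;
- *armed* if $u_i\in W$ and $t_i\notin W$;
- *spent* if $u_i\notin W$ and $t_i\in W$;
- *idle* if $u_i\in W$ and $t_i\in W$.

**6.1. LEMMA.** *For every $W$ we have $F_q=E_q$ when $q=y_i$ or $z_i$, and the following hold.*

(i) *If $i$ is running, then $v_i=1+O(k^{-2}M^{-1})$ and $F_{t_i}=-M^3(1+O(1/M))$.*

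(ii) *If $i$ is armed, then $F_{u_i}=1+O(1/M)$ and $F_{t_i}=E_{t_i}-M^{-3}$.*

(iii) *If $i$ is idle, then $F_{u_i}=M^3E_{t_i}+O(1/M)$ and $F_{t_i}=E_{t_i}-M^{-3}$.*

(iv) *If $i$ is spent, then $v_i=M^{-3}E_{t_i}+O(k^{-2}M^{-7})$ and $F_{t_i}=-M^{-3}(1+o(1))$.*

*Proof.* Compare the $\xi_q$-components and the $u_i$-components in the definition of $F$. Whether or not the form on the left belongs to $W$, we obtain
$$F_q=E_q\ \ (q=y_i,z_i),\qquad F_{t_i}=E_{t_i}-M^3v_i-M^{-3}, \tag{6.1.1}$$
$$F_{u_i}=1-R_i+M^3F_{t_i}[t_i\in W],\qquad R_i=\sum_{q\in W\cap Q}\alpha_i(q)F_q . \tag{6.1.2}$$
Also $v_i=F_{u_i}[u_i\notin W]$. By (6.0.1) we have $\sum|v_m|=O(k)$, and so
$$E_q=O(k/M). \tag{6.1.3}$$

Let $\Phi$ be the largest $|F_q|$ with $q\in W\cap Q$, or 0 if there is none. Then $R_i=O(k\Phi/M)$. If $q=t_i$ with $i$ spent, (6.1.2) gives
$$F_{t_i}=M^{-3}(v_i-1+R_i)=O\big(M^{-3}(\sqrt k+k\Phi/M)\big). \tag{6.1.4}$$
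For all other $q\in W\cap Q$, (6.1.1) gives $F_q=O(k/M)$. Hence $\Phi=O(k/M)$ and
$$R_i=O(k^2/M^2)=O(k^{-2}M^{-1}).$$

Statements (i)–(iii) now follow from (6.1.1) and (6.1.2). For a spent cell these equations give $(1+M^6)v_i=M^3E_{t_i}-R_i$. Together with (6.1.3) and (6.1.4) this proves (iv).

**6.2. LEMMA.** *The cells that are not running contribute $O(M^{-4})$ in all to any $E_q$. If no cell of level less than $j$ is running, then the spent cells of level at most $j$ have $v_i=O(k^{-2}M^{-7})$, and they contribute $O(M^{-8})$ in all to any $E_q$.*

*Proof.* Armed and idle cells have $v_i=0$. Spent cells have $v_i=O(kM^{-4})$ by Lemma 6.1(iv) and (6.1.3). They therefore contribute $O(k^2M^{-5})$, which proves the first statement.

For the second, let $V$ be the largest $|v_i|$ among the spent cells of level at most $j$. For such a cell, only spent cells of smaller level contribute to $E_{t_i}$, so $E_{t_i}=O(kV/M)$. Lemma 6.1(iv) gives $V=O(kVM^{-4})+O(k^{-2}M^{-7})$, and the lemma follows.

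We single out three kinds of sets $W$. We say that $W$ is *at rest* if no cell is running and both cells of level 0 are spent.

For the other two kinds, let $m$ be a cell of level $j$.

- If $\alpha_m=A_j$ and $j\ge1$, the *falling* forms of $m$ are the $u_i$ and $z_i$ of level $>j$. Its *rising* forms are the $y_i$ of level $>j$.
- If $\alpha_m=B_j$, the falling forms of $m$ are the $y_i$ of level $>j$. Its rising forms are the $t_i$ of level $j+1$ and the $z_i$ of level $>j+1$.

We say that $W$ is *driven by $m$* if $m$ is the only running cell and every form of level $>j$ outside $W$ is falling or rising. We call $W$ *clearing* in the first case and *loading* in the second. For $j=k$ there are no falling or rising forms.

The *score* of $q\in W$ is $\omega_qF_q$.

**6.3. LEMMA.** (a) *If $W$ is at rest, then $u_i$ has score $\kappa_i+O(1/M)$ for each armed cell $i$, and every other score is at most $o(1)$.*

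(b) *Let $W$ be driven by a cell $m$ of level $j$. If $W$ contains a rising form, then some rising form in $W$ has a score which exceeds $1$ and also exceeds, by at least $1$, the score of every nonrising form in $W$.*

(c) *In the situation of* (b), *let $q\notin W$. If $q$ has level $>j$, then $F_q=r_q(1+O(1/M))$, where*
$$r_{u_i}=-\kappa_iM^{-4},\qquad r_q=\alpha_m(q)\quad(q\in Q).$$
*If $q$ has level at most $j$ and $q\ne u_m,t_m$, then $F_q=O(M^{-3})$, and $F_q=O(M^{-7})$ when $q=u_i$.*

*Proof.* In case (a) put $j=k$. By Lemma 6.2, $E_q=O(M^{-8})$ for every $q\in Q$ of level at most $j$. Lemma 6.1 then gives the scores at these levels:

- armed $u_i$ have score $\kappa_i+O(1/M)$;
- idle $u_i$ have score $O(1/M)$;
- the $t_i$ have negative scores;
- the $y_i$ and $z_i$ have score $O(k/M)$.

This proves (a), and the same estimates prove the last sentence of (c).

Suppose that $W$ is clearing. Then $E_q=A_j(q)(1+O(1/M))+O(M^{-4})$, and the cells of level $>j$ are spent or idle. At these levels the $y_i$ in $W$ have score $M(1+o(1))$, while the $t_i,u_i,z_i$ in $W$ have negative scores. This proves (b). The rates in (c) follow from Lemma 6.1.

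Suppose that $W$ is loading. The cells of level $>j$ are armed or idle, so Lemma 6.2 gives the sharper estimate
$$E_q=B_j(q)(1+O(1/M))+O(M^{-8}).$$
This yields the rates in (c). A rising $t_i\in W$ has score $4M(1+o(1))$. The form $u_i$ of the same idle cell has score $\kappa_iM(1+o(1))<3M$. A rising $z_i\in W$ has score $k(1+o(1))$. All other scores are less than 3. If $W$ contains a rising $t_i$, this form satisfies (b). If not, level $j+1$ has no idle cell, and any rising $z_i\in W$ satisfies (b).

We now fix a $\delta$-perturbation of the data of Section 5. It is convenient to study a slightly more general process than Algorithm 4, which we call a *free run*. It starts at $x_0$ and uses only the main constraints. In each iteration $g$ may be any vector with $|g-c|\le\delta$. The direction $p$ is found by Steps 1 and 2, and it is followed until a new constraint becomes active.

When constraint 0 is active, we measure *time* $\tau$ along a step by writing it as $x+\tau p/\theta$. The *slack* of the form $q$ is
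$$s_q(x)=\frac{M\omega_q}{\gamma}(b_q-a_qx).$$
For the unperturbed data it equals $q(x)$ on the hyperplane $h=0$.

**6.4. LEMMA.** *There is an absolute constant $C$ such that the following hold when $\delta\le(\gamma/d)^C$. The normals of the main constraints are linearly independent. Let $W$ be any set of forms, $I=W\cup\{0\}$, $|g-c|\le\delta$ and $p=-P_Ig$. Then $|p/\theta-v|\le M^{-10}$, $\lambda_0>0$, and*
$$\frac{ds_q}{d\tau}=F_q+O(M^{-10})\quad(q\notin W),\qquad \lambda_q=-M^{-9}\omega_q\big(F_q+O(M^{-10})\big)\quad(q\in W).$$

*Proof.* First let $\delta=0$. By (5.2.1), $P_I$ projects onto the subspace on which $h$ and the forms in $W$ vanish. Hence $p=\theta v$, and (3.1) holds with
$$\lambda_q=-M^{-9}\omega_qF_q,\qquad \lambda_0=c_0-\sum_{q\in W}\lambda_q\beta_q .$$
By Lemma 6.1 and (6.1.3), $\sum_{q\in W}\omega_q|F_q|=O(k^3M^6)$. So $\lambda_0=1+o(1)$.

The system (5.1.1) recovers the coordinates $u_i,\xi_q$ from the values of the forms, with coefficients $O(M^3)$. It follows from (5.2.1) that the matrix $N$ whose rows are the main normals has a right inverse of norm $(d/\gamma)^{O(1)}$. Thus every row submatrix $N_I$ has smallest singular value at least $(\gamma/d)^{O(1)}$, and this persists after perturbation if $C$ is large.

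The multipliers are $-(N_IN_I^{T})^{-1}N_Ig$, and they determine $p$ by (3.1). All the quantities in the lemma therefore change by at most $(d/\gamma)^{O(1)}\delta$, uniformly in $W$. This proves the lemma.

From now on $\delta=(\gamma/d)^C$ with $C$ sufficiently large. Since $\omega_q\le M^8$, the number $-M^9\lambda_q$ differs from the score of $q$ by $O(M^{-2})$. If some score is at least $1/2$, the smallest multiplier satisfies
$$\Gamma|\lambda_q|\ge\gamma M^{-9}/3>|p|,$$
because $|p|=O(\gamma M^{-10}\sqrt k)$. So the test in Step 2 is passed. Lemma 6.3 now gives two rules, valid when constraint 0 is active and $W$ is the set of active forms.

(R1) If $W$ is at rest and some cell is armed, the run releases $u_i$ for the armed cell $i$ with the largest $\kappa_i$.

(R2) If $W$ is driven by a cell and contains a rising form, the run releases a rising form.

Constraint 0 is never released. The estimates in Lemma 6.3(c) also hold for the perturbed rates $ds_q/d\tau$.

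The next lemma contains the mechanism that erases errors. Its estimate for the new slacks does not involve the old slacks of the falling forms.

**6.5. LEMMA.** *Suppose that after Step 2 we have $I=W\cup\{0\}$, with $W$ driven by a cell $m$ of level $j$. Write $s_{t_m}=M^3L$, where $L>0$, and assume the following.*

(i) *There are as many falling forms outside $W$ as rising forms in $W$. Every rising form has slack zero.*

(ii) *For the falling forms outside $W$, the numbers $s_q/|r_q|$ are positive and at most $3L/M$. Any two of them differ by a factor of at least $1+1/(9k)$.*

(iii) *Every form outside $W$ of level at most $j$, other than $u_m$, has slack at least $L/2$.*

*Then the sets used by the run remain driven by $m$ until $t_m$ becomes active, which happens after time $L(1+O(1/M))$. No other form of level at most $j$ becomes active or is released before then. At that moment all falling forms are active, every rising form has slack $r_qL(1+O(1/M))$, and $s_{u_m}$ has grown by $L(1+O(1/M))$.*

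*Proof.* As long as the sets used are driven by $m$, the rates are those of Lemmas 6.1(i) and 6.3(c). Thus $s_{t_m}$ reaches zero at time $L(1+O(1/M))$. Until then the slacks of the other forms in (iii) change by $O(M^{-3}L)$ and stay positive. The slacks of $u_m$ and of the rising forms outside $W$ increase.

A falling form $q\notin W$ becomes active at time $(s_q/|r_q|)(1+O(1/M))$. By (ii) these times are distinct and are $O(L/M)$. So at each of them exactly one form becomes active, and the set of active forms is still driven by $m$. By (i) it contains a rising form, and by (R2) a rising form is released. The new set is again driven by $m$, and the equality of numbers in (i) is preserved.

By induction on these events, all falling forms become active and all rising forms are released within time $O(L/M)$. Each rising form then grows from slack zero, at rate $r_q(1+O(1/M))$, for time $L(1+O(1/M))$. This proves the lemma.

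Let $1\le j\le k$ and $T>0$. An iterate at which constraint 0 is active is called *$(j,T)$-ready* if the following hold for its set of active forms.

(a) The cells of level $j$ are armed, with $s_{t_i}\approx M^3T$. The cells of level $>j$ are idle.

(b) We have $s_{z_i}\approx M^{-2}T$ at all levels $>j$. All other $z_i$, and all $y_i$, are active.

(c) The cells of level $<j$ are armed or spent, and those of level 0 are spent. In each of them the inactive one of $u_i,t_i$ has slack at least $T$.

**6.6. LEMMA.** *From a $(j,T)$-ready iterate, a free run takes at least $2^{k-j+2}$ iterations and time at most $5T$ to reach an iterate with the following properties.*

(i) *All cells of level $\ge j$ are spent, and all $y_i$ and $z_i$ are active.*

(ii) *There are positive numbers $T_j,\dots,T_k$, with $T_j=T$ and $T_{l+1}\le2M^{-5}T_l$, such that $|s_{u_i}/T_l-1|\le2k^{-2}$ for every cell $i$ of level $l\ge j$.*

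*Every set used on the way is driven by a cell of level at least $j$, and no form of level less than $j$ becomes active or is released.*

*Proof.* We use downward induction on $j$. While the run is driven by a cell of level at least $j$, Lemma 6.3(c) applies to every other cell of level at most $j$. In time $5T$ it allows a change of $O(M^{-3}T)$ in $s_{t_i}$ and of $O(M^{-7}T)$ in $s_{u_i}$. Hence hypothesis (iii) of Lemma 6.5 will hold at each use below. Also, each cell of level $j$ will start with
$$|L/T-1|\le k^{-2}+O(M^{-6}). \tag{6.6.1}$$

If $j=k$, then by (R1) and Lemma 6.5 the four cells of level $k$ run in turn, for one iteration each, and the lemma follows. Let $j<k$.

*First clearing.* By (R1), $u_{(j,1)}$ is released. The falling forms outside $W$ are the $4(k-j)$ forms $z_i$ of level $>j$. The rising forms are the $4(k-j)$ active forms $y_i$ of those levels. We have
$$s_{z_i}/|r_{z_i}|=\frac{T}{\kappa_iM}\big(1+O(k^{-2})\big). \tag{6.6.2}$$
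Distinct $\kappa_i$ differ by a factor of at least $1+1/(8k)$, so Lemma 6.5 applies. When $(j,1)$ is spent, all $z_i$ are active and the cells of level $>j$ are idle. At those levels $s_{y_i}=M^{-2}T(1+O(k^{-2}))$.

*First loading.* By (R1), $u_{(j,2)}$ is released. There are $4(k-j)$ falling forms $y_i$ outside $W$, and they satisfy (6.6.2) with $y_i$ in place of $z_i$. There are $4+4(k-j-1)$ rising forms, all active. So Lemma 6.5 applies again.

Put $T'=M^{-5}L$, with the $L$ of this cell, so that $T'\le2M^{-5}T$. When $(j,2)$ is spent, all $y_i$ are active and
$$s_{t_i}=M^3T'(1+O(1/M))\ \text{ at level } j+1,\qquad s_{z_i}=M^{-2}T'(1+O(1/M))\ \text{ at levels}>j+1 .$$
Since $1/M=k^{-4}$, this iterate is $(j+1,T')$-ready.

*First call.* By the induction hypothesis, after at least $2^{k-j+1}$ iterations and time at most $5T'$, all cells of level $>j$ are spent and all $y_i,z_i$ are active. Let $T_{j+1}=T',\dots,T_k$ be the numbers given by (ii).

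*Second clearing.* By (R1), $u_{(j,3)}$ is released. The falling forms outside $W$ are now the $4(k-j)$ forms $u_i$ of level $>j$. For $i$ of level $l$,
$$s_{u_i}/|r_{u_i}|=\frac{M^4T_l}{\kappa_i}\big(1+O(k^{-2})\big)\le 3L/M .$$
Within a level these numbers are separated by the $\kappa_i$. Between levels they are separated because $T_{l+1}\le2M^{-5}T_l$. So Lemma 6.5 applies, and it leaves the levels $>j$ in the state described at the end of the first clearing.

*Second loading and call.* By (R1), $u_{(j,4)}$ is released. The arguments for the first loading and the first call now apply without change.

At the end (i) holds, and at least $2\cdot2^{k-j+1}$ iterations have been made. The time used is at most $4T(1+o(1))+20M^{-5}T\le5T$. Property (ii) at the levels $>j$ comes from the second call. At level $j$ it follows from (6.6.1), Lemma 6.5 and the bound on the change of $s_{u_i}$ at the start of the proof. This completes the induction.

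**6.7. LEMMA.** *The first step of a free run has length at most $2\gamma M^{-40}$. Within a further time $3M^{-5}$ the run reaches a $(1,T)$-ready iterate with $T\le2M^{-10}$.*

*Proof.* At $x_0$ we have $b_0-a_0x_0=\gamma M^{-40}(1+o(1))$. By (5.2.2), $b_q-a_qx_0\ge\gamma M^{-24}$ for every form $q$. The first direction is $-g=-e+o(1)$. So the first step has the stated length and makes only constraint 0 active. The slacks then have the values (5.2.2), up to $O(M^{-31})$.

All cells are now running. By Lemma 6.1(i), the $t_i$ of positive level become active within time $2M^{-18}$. The slacks of the $u_i,y_i,z_i$ have rates $O(1)$, so they change by $O(M^{-18})$. Every active form during this time is the $t_i$ of a spent cell, and it has a positive multiplier by Lemmas 6.1(iv) and 6.4. Nothing is released.

After this only $(0,1)$ and $(0,2)$ are running. Since $\alpha_{(0,1)}+\alpha_{(0,2)}=A_0$, Lemmas 6.1(i) and 6.2 give
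$$E_q=A_0(q)+O(k^{-2}M^{-2}).$$
Thus the slacks of the $u_i$ of positive level decrease at rates $\kappa_iM^{-4}(1+o(1))$, and those of the $z_i$ at rates $\kappa_iM^{-1}(1+o(1))$. All these forms become active within time $2M^{-6}$. By Lemma 6.1 every active form has $F_q\le-M^{-3}/2$, so again nothing is released. Meanwhile each $s_{y_i}$ increases at rate $M^{-2}(1+O(k^{-2}))$.

The form $t_{(0,1)}$ becomes active at time $M^{-5}(1+O(1/M))$. At that moment
$$s_{y_i}=2M^{-7}(1+O(k^{-2})),\qquad s_{u_{(0,1)}}=M^{-5}(1+o(1)),$$
and $s_{t_{(0,2)}}=M^3L$ with $L=M^{-5}(1+o(1))$.

The set of active forms is now driven by $(0,2)$ and contains all its $4k$ rising forms. By (R2) one of them is released. There remain $4k-1$, which is the number of the forms $y_i$. Moreover
$$s_{y_i}/|r_{y_i}|=2M^{-6}\kappa_i^{-1}(1+O(k^{-2})).$$
So Lemma 6.5 applies. As in the first loading above, it produces a $(1,M^{-5}L)$-ready iterate. The total time is $2M^{-5}(1+o(1))$.

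We can now prove the main result.

**6.8. THEOREM.** *There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, $0<\Gamma\le\infty$ and $\delta=(\min(1,\Gamma)/d)^C$. There is a linear program in $\mathbb R^d$, with fewer than $3d$ constraints and with $|\bar a_i|=|c|=1$, $|\bar b_i|\le1$, and there is a starting point $\bar x_0$, such that the following hold for every $\delta$-perturbation.*

(i) *The set $X$ is a polytope of diameter at most $3\sqrt d$, and it contains the ball of radius $\delta$ about $x_0$.*

(ii) *Algorithm 4 with threshold $\Gamma$ performs at least $K=2^{\lfloor(d-1)/16\rfloor}$ iterations. For every $\nu\le K$ the normals active at $x_\nu$ are linearly independent, and*
$$f(x_\nu)-f^*\ \ge\ 0.99\,\big(f(x_0)-f^*\big)\ \ge\ \delta .$$

*Proof.* We take the data of Section 5. The perturbed bounds imply $|x|\le\sqrt d\,(1+\delta+\delta|x|)$ on $X$, so that $|x|\le1.5\sqrt d$. At $x_0$ every constraint satisfies $b_i-a_ix_0\ge\gamma M^{-40}/2$. This proves (i).

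By Lemmas 6.7 and 6.6, every free run makes more than $2^k$ iterations within time $4M^{-5}$ after its first step. Its speed is $|p|/\theta=O(\sqrt k)$. Hence all coordinates remain $O(M^{-2})$ during these iterations, and no bound is reached.

Along each of these steps $|p|\ge\theta/2$, by (6.0.1) and Lemma 6.4. So for all $x\in X$,
$$\nabla f(x)p\le gp+2\delta|p|=-|p|^2+2\delta|p|<0 .$$
The search in Step 3 therefore goes to the boundary of $X$. By induction on $\nu$, the first $K$ iterations of Algorithm 4 are those of a free run with $g=\nabla f(x_\nu)$. The active normals are independent by Lemma 6.4.

The first step lowers $f$ by $O(\gamma M^{-40})$. Afterwards $f$ decreases at a rate of at most $(|p|^2+2\delta|p|)/\theta=O(k\theta)$ per unit time. Thus
$$f(x_0)-f(x_\nu)=O(k\theta M^{-5})=o(\theta)\qquad(\nu\le K).$$

On the other hand, increase the coordinate $w$ of $x_0$ by $1/2$. This changes each main constraint by at most $\delta$, so the new point lies in $X$. It lowers $f$ by at least $(\theta-\delta)/2$. Hence $f(x_0)-f^*\ge\theta/3$, and (ii) follows. The proof is complete.

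**6.9. COROLLARY.** *Let $d,\Gamma,\delta$ be as in Theorem 6.8, and let $\sigma\le\delta/d$. Add independent Gaussian noise of standard deviation $\sigma$ to every entry of the $\bar a_i$ and $\bar b_i$, and, if desired, of $c$. With probability at least $1-8d^2e^{-d/2}$, Algorithm 4 started at $\bar x_0$ performs at least $2^{\lfloor(d-1)/16\rfloor}$ iterations.*

*Proof.* There are at most $4d^2$ entries. Each is changed by more than $\delta/\sqrt d$ with probability at most $2e^{-d/2}$. If none is, we have a $\delta$-perturbation.

For fixed $\Gamma$, then, the smoothed number of iterations is $2^{\Omega(d)}$ while $1/\sigma$ is polynomial in $d$.

**6.10. Remark.** Theorem 6.8 applies to $f(x)=\frac\mu2|x+c/\mu|^2$ with $\mu=\delta/(2\sqrt d)$. So it holds for a problem of best Euclidean approximation from a polytope, whose objective is strictly convex and has Hessian $\mu$ times the identity.

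## 7. Comparison with the ε-Active Algorithm

For a smooth objective, the algorithm of [12] with initial tolerance 1 reads as follows. Scale the normals to unit length. At a nonoptimal point $x$, let $g_\varepsilon$ be the point nearest to the origin in
$$\nabla f(x)+\operatorname{cone}\{a_i\mid a_ix\ge b_i-\varepsilon\}.$$
Take the first $\varepsilon$ in $1,\frac12,\frac14,\dots$ with $|g_\varepsilon|^2>\varepsilon$, and minimize $f$ over $X$ along the direction $-g_\varepsilon$.

The following estimate is routine and is not meant to be sharp.

**7.1. LEMMA.** *Let $X$ have diameter at most $D$, where $D\ge1$, and contain a ball of radius $\rho\le1$. Let $f$ be convex, with $|\nabla f|\le2$ and with $\nabla f$ 1-Lipschitz on $X$. For $0<\eta\le1$, this algorithm reaches $f\le f^*+\eta$ in at most $256D^4\eta^{-3}\rho^{-3/2}$ iterations.*

*Proof.* Suppose that $f(x)>f^*+\eta$, and let $\varepsilon\le\varepsilon^*=\eta^2\rho/(8D^2)$. Move a minimizer the fraction $\varepsilon/\rho$ of the way to the center of the ball, and call the result $x'$. Then $a_ix'\le b_i-\varepsilon$ for all $i$, and $f(x')\le f^*+\eta/2$. Consequently
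$$g_\varepsilon(x-x')\ge\nabla f(x)(x-x')\ge\eta/2,$$
so that $|g_\varepsilon|^2\ge\eta^2/(4D^2)>\varepsilon$. The accepted $\varepsilon$ is therefore at least $\varepsilon^*/2$.

For this $\varepsilon$, the nearest point inequality gives $a_ig_\varepsilon\ge0$ for each generator $a_i$ of the cone, and $\nabla f(x)g_\varepsilon\ge|g_\varepsilon|^2$; compare [12, Lemma 5.10]. Hence the step $\tau=\min(1,\varepsilon/|g_\varepsilon|)$ is feasible. It lowers $f$ by at least $\tau|g_\varepsilon|^2/2\ge\varepsilon^{3/2}/2$. Since $f$ varies by at most $2D$ on $X$, the lemma follows.

**7.2. COROLLARY.** *Fix $\Gamma>0$, and consider any $\delta$-perturbation in Theorem 6.8 whose objective is convex with a 1-Lipschitz gradient. The ε-active algorithm halves the initial optimality gap in $d^{O(1)}$ iterations, whereas Algorithm 4 needs more than $2^{\lfloor(d-1)/16\rfloor}$.*

*Proof.* Apply Lemma 7.1 with $D=3\sqrt d$, $\rho=\delta$ and $\eta=\delta/2$, and use Theorem 6.8(ii).
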